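\documentclass[reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NN}{\mathcal{N}}

\title{Summability of Magnus expansions of master equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Magnus series of a master equation can diverge on long time intervals, even for isomerisation. For every finite birth--death chain with integrable rates, we show that a damped form of the series converges geometrically, on any bounded interval, to a real logarithm of the propagator. The damping and the rate depend only on a bound for the integral of the largest exit rate. The error bound for each entry is independent of the number of states, although the norm of the logarithm can grow exponentially with that number. On a finite directed graph, the series can be summed in this way for all rates and all times exactly when every strongly connected component is a path. The same criterion, applied to the reaction graph, settles the question for closed first-order networks with any number of molecules.
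\end{abstract}

\textbf{AMS}: 60J27, 60J28, 65L05, 15A16, 40G10, 92C40

\section{Introduction}

In 1954 Magnus showed how to write the solution of a linear differential equation with noncommuting coefficients as a single exponential \cite{Magnus}. The exponent is an infinite series of commutators, which later became the basis of a family of numerical integrators \cite{IMNZ}. For a master equation it is a constant matrix whose exponential has the same effect, over a given interval, as the varying rates. We ask for which master equations the series determines such a matrix however long the interval is.

\subsection{Models of chemical kinetics}

A master equation on $n$ states has the form
\begin{equation}\label{eq:me}
 p'=A(s)p,\qquad 0\le s\le t,
\end{equation}
where $A(s)$ is a \emph{graph Laplacian}: the rates $A_{ij}(s)$ from $j$ to $i\ne j$ are nonnegative and every column sums to zero. Throughout, $n$ is finite and $A$ is integrable. We call $\int_0^t\max_j|A_{jj}(s)|\D s$ the \emph{activity}. The equation is \emph{carried} by a directed graph $G$ if all rates vanish except those on edges of $G$. Matrix norms are $1$-norms unless marked otherwise.

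Two families will concern us. In a \emph{birth--death chain}, $A$ is tridiagonal. The dependence of the rates on the state is arbitrary, so bimolecular reactions such as $2S_1\leftrightarrow S_2$ are included. In a closed \emph{first-order network}, $N$ molecules independently undergo reactions $S_j\to S_i$ at rates $A_{ij}(s)$. Here \eqref{eq:me} is the reaction rate equation, and the chemical master equation has $\binom{N+n-1}{N}$ states \cite{JH}.

Isomerisation, $S_1\leftrightarrow S_2$, belongs to both families. With rates $1\pm f(s)$ its chemical master equation has the matrix
\begin{equation}\label{eq:iso}
 A^{[0]}+f(s)A^{[1]},\qquad\text{where}\qquad [A^{[0]},A^{[1]}]=-2A^{[1]}.
\end{equation}

\subsection{Master equations with time-varying rates}

Iserles and MacNamara \cite{IM} proved that the Magnus exponent of \eqref{eq:iso} is $tA^{[0]}+\sigma(t)A^{[1]}$, with a scalar $\sigma$ defined for all $t$. Baake and Sumner \cite{BS} found the exponent for all times for equal-input generators, and further formulas for related families. These results rest on special commutation relations, which a general birth--death chain does not have.

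Without such relations, the general convergence theorems require a short interval. The series converges if $\int\|A\|<2$ in a Banach algebra norm \cite{MO,Lakos}, or if $\int\|A\|_2<\pi$ \cite{MN,Casas}. Lakos \cite{LakosIE} improves the first constant by an amount that depends on the dimension. Since multiples of the identity affect only the first term, the first criterion covers master equations of activity below $2$. Some restriction is needed even for \eqref{eq:iso}. It is stated in \cite{IM} that this series converges for all $t$, but we shall see that for $f=\sin$ it converges only for $t<\pi$.

What does hold for all $t$ is convergence after the terms are multiplied by suitable scalar weights. We extend this form of the theorem of \cite{IM} in two ways.
\begin{itemize}
\item Theorem~\ref{thm:main} covers every finite birth--death chain, of any activity. Convergence is geometric, and the rate and the entrywise error bounds do not depend on the number of states.
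\item Theorem~\ref{thm:graph} finds all graphs, and all closed first-order networks, for which the series can be summed for arbitrary rates and times.
\end{itemize}

The propagator of a birth--death chain is totally nonnegative \cite{KM,Schwarz,MS}, so the existence of a real logarithm for it is classical. Our main task is to control the logarithm for complex multiples of $A$, uniformly in $n$. The result resembles Araki's theorem that quantum spin chains have no phase transition \cite{Araki}, but our matrices are nonnormal and depend on time, and the proof is different. Borrowed ideas are credited where they are used.

\section{The Magnus expansion}

Let $U(\eps)$ be the propagator over $[0,t]$ of $p'=\eps A(s)p$. It is an entire function of $\eps\in\mathbb C$, and for small $\eps$
\begin{equation}\label{eq:magnus}
 \Omega(\eps):=\log U(\eps)=\sum_{m=1}^\infty\eps^m\Omega_m ,\qquad \Omega_1=\int_0^tA(s)\D s.
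\end{equation}
The real matrix $\Omega_m$ is a linear combination of integrals of terms with $m-1$ commutators \cite{IMNZ}. The \emph{Magnus series} is $\sum_m\Omega_m$. As in \cite{MN,Casas,Lakos}, we study it through the analytic continuation of \eqref{eq:magnus}, which we also denote by $\Omega(\eps)$.

\subsection{The series for isomerisation}

The formula in the next proposition is, at $\eps=1$, a case of \cite[equation (12)]{BS}. Divergence caused by poles at imaginary $\eps$ appears in \cite[Example 3]{MN}.

\begin{proposition}\label{prop:iso}
For \eqref{eq:iso},
\[
 \Omega(\eps)=\eps t\bigl(A^{[0]}+\bar f(\eps)A^{[1]}\bigr),\qquad
 \bar f(\eps)=\frac{\int_0^t\ee^{2\eps s}f(s)\D s}{\int_0^t\ee^{2\eps s}\D s}.
\]
The Magnus series converges if and only if $\hat f_k:=\int_0^t\ee^{2\pi\ii ks/t}f(s)\D s$ vanishes for all integers $1\le k\le t/\pi$. For $f=\sin$ it converges if and only if $t<\pi$.
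\end{proposition}

\begin{proof}
By \eqref{eq:iso}, $\ee^{uA^{[1]}}A^{[0]}\ee^{-uA^{[1]}}=A^{[0]}+2uA^{[1]}$. Differentiation in $t$ then verifies that
\[
 U(\eps)=\ee^{uA^{[1]}}\ee^{\eps tA^{[0]}},\qquad u=\eps\int_0^t\ee^{-2\eps(t-s)}f(s)\D s .
\]
Replacing $f$ by the constant $\bar f(\eps)$ leaves $u$ unchanged, which gives the formula. The function $\bar f$ is meromorphic, and its poles are the points $\pm\pi\ii k/t$ with $k\ge1$ and $\hat f_k\ne0$. If there is no pole in the closed unit disc, the series converges. If there is one, its terms do not tend to zero.

Let $f=\sin$ and $t\ge\pi$. If $t\notin2\pi\mathbb Z$, then $\hat f_1=(1-\cos t+\ii\omega\sin t)/(1-\omega^2)\ne0$, where $\omega=2\pi/t$. If $t=2\pi k$, then $\hat f_k=\ii t/2\ne0$.
\end{proof}

\subsection{Damping the series}

The poles just found stay away from the segment $[0,1]$, and a change of variable takes advantage of this. The device is classical in summability theory, and a polynomial version of the following map is used in Barvinok's interpolation method \cite{Barvinok}. For $\kappa>0$ put
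\[
 \phi(w)=-\frac1\kappa\log\bigl(1-(1-\ee^{-\kappa})w\bigr),\qquad
 R=\frac{1-\ee^{-\kappa-1}}{1-\ee^{-\kappa}}>1 .
\]
Then $\phi(0)=0$, $\phi(1)=1$, and $\phi$ has nonnegative Taylor coefficients. Let $\omega_{M,m}\in[0,1]$ be the sum of the coefficients of $w,\dots,w^M$ in $\phi(w)^m$. The \emph{damped sums} are
\[
 \Omega^{(M)}=\sum_{m=1}^M\omega_{M,m}\Omega_m .
\]
We call the Magnus series \emph{summable} if these converge as $M\to\infty$ for some $\kappa>0$. Write $\NN_\delta=\{\eps\in\mathbb C:\operatorname{dist}(\eps,[0,1])\le\delta\}$.

\begin{lemma}\label{lem:damp}
{\rm(i)} If the damped sums converge, their limit is a real logarithm of $U(1)$.

{\rm(ii)} If \eqref{eq:magnus} continues holomorphically to a neighbourhood of $\NN_\delta$ and $\kappa\ge2/\delta$, then
\[
 \bigl|\bigl(\Omega^{(M)}-\Omega(1)\bigr)_{ij}\bigr|\le\frac{R^{-M}}{R-1}\max_{\eps\in\NN_\delta}|\Omega(\eps)_{ij}| .
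\]
\end{lemma}

\begin{proof}
The matrix $\Omega^{(M)}$ is the $M$th partial sum, at $w=1$, of the Taylor series of $\Omega(\phi(w))$. In case (i) this series converges in the unit disc, and its exponential equals $U(\phi(w))$ there by the identity theorem. Abel's theorem lets us take $w\uparrow1$.

For (ii), if $|w|\le R$ then $1-(1-\ee^{-\kappa})w$ has positive real part and modulus in $[\ee^{-\kappa-1},2]$. Hence $-1/\kappa\le\operatorname{Re}\phi\le1+1/\kappa$ and $|\operatorname{Im}\phi|\le\pi/(2\kappa)$, so $\phi(w)\in\NN_{2/\kappa}$. Cauchy's estimate on $|w|=R$ finishes the proof.
\end{proof}

\subsection{A special property of first-order networks}\label{sec:first}

Label the states of a first-order network with $N\ge1$ molecules by the monomials of degree $N$ in $z_1,\dots,z_n$, the exponents being the copy numbers. On their span define
\[
 \Pi_N(A)=\sum_{i,j}A_{ij}\,z_i\frac{\partial}{\partial z_j}.
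\]
This is the matrix of the chemical master equation. It is well known, and immediate from $[z_i\partial_j,z_k\partial_l]=\delta_{jk}z_i\partial_l-\delta_{li}z_k\partial_j$, that $\Pi_N$ preserves commutators. Therefore the Magnus terms of the chemical master equation are $\Pi_N(\Omega_m)$, and its damped sums are $\Pi_N(\Omega^{(M)})$. Moreover, for every $n\times n$ matrix $H$,
\begin{equation}\label{eq:norm}
 \|\Pi_N(H)\|=N\|H\| .
\end{equation}
Indeed, the triangle inequality bounds each column by $N\|H\|$, and the bound is attained at one of the monomials $z_j^N$.

\section{Spectra and pseudospectra of birth--death propagators}

Our main result is the following.

\begin{theorem}\label{thm:main}
For each $L>0$ there are $\delta>0$ and $C\ge1$, depending only on $L$, such that the following holds for every finite birth--death chain of activity at most $L$. The series \eqref{eq:magnus} continues holomorphically to a neighbourhood of $\NN_\delta$, and
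\begin{equation}\label{eq:entry}
 |\Omega(\eps)_{ij}|\le C^{|i-j|+1},\qquad\eps\in\NN_\delta .
\end{equation}
For $\kappa\ge2/\delta$ the damped sums converge to the real logarithm $\Omega(1)$ of the propagator, with
\[
 \bigl|\bigl(\Omega^{(M)}-\Omega(1)\bigr)_{ij}\bigr|\le\frac{C^{|i-j|+1}}{R-1}\,R^{-M}.
\]
\end{theorem}

The last assertion follows from the first by Lemma~\ref{lem:damp}. To prove the first, we write a characteristic polynomial of the propagator as a sum over particle trajectories. We then show that these trajectories break into short independent pieces, and that this property keeps the polynomial away from zero. Section~\ref{sec:pseudo} shows that exponential growth in \eqref{eq:entry} cannot be avoided.

\subsection{Minors as sums over trajectories}

An \emph{$L$-chain} is an integrable tridiagonal matrix $B(s)$ with nonnegative entries and column sums at most $\lambda(s)$, where $\int_0^t\lambda=L$. Principal submatrices of an $L$-chain are $L$-chains. Let $Y(\eps)$ be the propagator of $\eps B$. Given $A$ as in the theorem, choose $\lambda\ge\max_j|A_{jj}|$ with integral $L$. Then $B=A+\lambda I$ is an $L$-chain and $Y(\eps)=\ee^{\eps L}U(\eps)$.

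We call $1,\dots,n$ \emph{sites}, and say that \emph{bond} $k$ joins sites $k$ and $k+1$. A \emph{mark} consists of a bond $k$, a direction and a time $s$. Give the marks the measure $\mathsf m$ with density $B_{k+1,k}(s)$ for the rightward direction and $B_{k,k+1}(s)$ for the leftward one. Let $\nu$ be the measure on finite sets of marks that equals $\mathsf m^{\otimes r}/r!$ on sets of size $r$. The sets of marks lying on $b$ given bonds have $\nu$-measure at most $\ee^{2Lb}$. For $u,v\ge0$, counting subsets of each size gives
\begin{equation}\label{eq:split}
 \int\sum_{\zeta\subset\xi}u(\zeta)\,v(\xi\setminus\zeta)\D\nu(\xi)=\int u\D\nu\int v\D\nu .
\end{equation}

Place particles on a set $X$ of sites and read a set $\xi$ of marks, in order of time, as a list of jumps. If each jump takes a particle to a vacant site, and the particles end on $X'$, we call $\xi$ a \emph{trajectory} from $X$ to $X'$. It is \emph{closed} if $X'=X$, and it \emph{crosses} the bonds on which it has marks. Put
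\[
 V(\xi)=\int_0^t\sum_{j\text{ occupied at time }s}B_{jj}(s)\D s\in[0,Ln].
\]
Let $Z(X',X;\eps)$ be the minor of $Y(\eps)$ with rows $X'$ and columns $X$, the empty minor being $1$. Then
\begin{equation}\label{eq:km}
 Z(X',X;\eps)=\int_{\xi:X\to X'}\eps^{|\xi|}\ee^{\eps V(\xi)}\D\nu(\xi).
\end{equation}
This is a form of the Karlin--McGregor formula \cite{KM,Schwarz}. To check it, differentiate the minor in time, one row at a time:
\[
 \frac{\mathrm d}{\mathrm ds}Z(X',X)=\eps\sum_{i\in X'}B_{ii}Z(X',X)
 +\eps\sum_{i\in X'}\sum_{\substack{j=i\pm1\\ j\notin X'}}B_{ij}\,Z\bigl((X'\setminus i)\cup j,X\bigr).
\]
No signs appear, because replacing $i$ by a vacant neighbour preserves the order of the rows. Iterating Duhamel's formula about the first term gives \eqref{eq:km}.

The \emph{mass} of a set of trajectories is its measure under $\ee^{V}\D\nu$, and pairs of trajectories carry the product measure. We omit $\eps$ when it equals $1$. Three facts will be used repeatedly.
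\begin{itemize}
\item The trajectories starting at $X$ have mass at most $\ee^{3Ln}$.
\item $Z(X,X)\ge1$, as the empty trajectory shows.
\item A trajectory that does not cross a bond is a pair of trajectories on the two sides of it, and the integrand and measure in \eqref{eq:km} factorise accordingly.
\end{itemize}

\subsection{Cutting the trajectories}

\begin{lemma}\label{lem:cut}
There are $K\ge1$ and $0<\theta<1$, depending only on $L$, with the following property. Take two $L$-chains on the same $n$ sites. Prescribe an initial and a final set for each, and let $Z_1,Z_2$ be the corresponding minors. Call bond $k$ balanced if each initial set has as many elements in $[1,k]$ as its final set, and suppose that at most $d$ bonds are not balanced. Then the pairs of trajectories that between them cross every bond have mass at most
\[
 K2^d\theta^n\max(Z_1,1)\max(Z_2,1).
\]
\end{lemma}

\begin{proof}
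For an integer $\ell\ge1$ put
\[
 D=\ee^{6L(2\ell+1)},\qquad\beta=\frac{4(2L)^{\ell+1}}{(\ell+1)!},
\]
and fix $\ell$ so large that $4D\beta^{1/2}\le1$. A \emph{block} with centre $k$ consists of the bonds $k-\ell,\dots,k+\ell$. Choose $q=\lfloor(n-1)/(2\ell+1)\rfloor$ disjoint blocks, and note that $n\le(q+1)(2\ell+1)$. A block is \emph{bad} for a pair if one of the two trajectories has marks at increasing times on the bonds $k,k+1,\dots,k+\ell$, or on the bonds $k,k-1,\dots,k-\ell$.

\emph{Step 1: few blocks are bad.} This is the factorial estimate familiar from Lieb--Robinson bounds \cite{LR}. There are four ways for a block to be bad. In each, the time-ordered sets of $\ell+1$ marks have $\nu$-measure at most $(2L)^{\ell+1}/(\ell+1)!$. By \eqref{eq:split}, the pairs for which $r$ specified blocks are bad have mass at most $\beta^r\ee^{6Ln}$. So the pairs with at least $q/2$ bad blocks have mass at most
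\begin{equation}\label{eq:bad}
 2^q\beta^{q/2}D^{q+1}\le D\,2^{-q}.
\end{equation}

\emph{Step 2: a local cut.} Call a block \emph{usable} for a pair if it is not bad and its centre $k$ is balanced. Consider either trajectory of the pair. For $0\le i\le n$ let $h_i(s)$ be the number of particles in $[1,i]$ at time $s$, and let $c=h_k(0)=h_k(t)$. Define $\tilde h_i(s)$ to be the point nearest to $h_i(s)$ in the interval
\[
 \bigl[\,c+\min(0,i-k),\;c+\max(0,i-k)\,\bigr].
\]
The two endpoints, like $h$, have increments $0$ or $1$ in $i$, and maxima and minima preserve this property. Also $\tilde h=h$ at times $0$ and $t$, and for $i=0,n$. Whenever $\tilde h_i$ jumps, $h_i$ makes the same jump. Thus $\tilde h$ describes a trajectory with the same initial and final sets, obtained by deleting marks. It does not cross bond $k$, since $\tilde h_k\equiv c$.

We claim that $\tilde h_i=h_i$ for $|i-k|\ge\ell$. Particles keep their order, and so do vacancies. Let $i\ge k+\ell$. If $h_i(s)<c$, then the $c$th particle from the left has travelled from $[1,k]$ to a site beyond $i$. If $h_i(s)>c+i-k$, then the $(k-c)$th vacancy has done so. In both cases the bonds $k,\dots,k+\ell$ were first crossed by it at increasing times, so the block is bad, contrary to assumption. The case $i\le k-\ell$ is the mirror image.

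The cut therefore deletes marks only within the block. It changes the occupation of at most $2\ell$ sites, so it changes $V$ by at most $2\ell L$. We apply it to both trajectories. Other usable blocks remain usable.

\emph{Step 3: many cuts.} Let $\mathcal C$ be the set of pairs that cross every bond. For a set $T$ of blocks, let $\mathcal C_T\subset\mathcal C$ consist of the pairs for which all blocks in $T$ are usable. Let $\mathcal E_T$ consist of the pairs for which $T$ is exactly the set of blocks whose centre neither trajectory crosses. Cutting in all the blocks of $T$ maps $\mathcal C_T$ into $\mathcal E_T$. So each pair in $\mathcal C_T$ arises from a pair in $\mathcal E_T$ by adding marks in these blocks, and the sum of the two values of $V$ increases by at most $4\ell L|T|$. Applying \eqref{eq:split} to each trajectory gives
\[
 \operatorname{mass}(\mathcal C_T)\le\ee^{4\ell L|T|}\,\ee^{4L(2\ell+1)|T|}\operatorname{mass}(\mathcal E_T)\le D^{|T|}\operatorname{mass}(\mathcal E_T).
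\]
The sets $\mathcal E_T$ are disjoint and have total mass $Z_1Z_2$. Divide by $D^{|T|}$ and sum over $T$. This shows that the integral over $\mathcal C$ of $(1+1/D)^{\text{number of usable blocks}}$ is at most $Z_1Z_2$.

A pair with fewer than $q/2$ bad blocks has at least $q/2-d$ usable ones. Together with \eqref{eq:bad}, this gives
\[
 \operatorname{mass}(\mathcal C)\le2^d(1+1/D)^{-q/2}Z_1Z_2+D\,2^{-q}.
\]
Put $\theta=(1+1/D)^{-1/(4\ell+2)}$. Then $2^{-q}\le(1+1/D)^{-q/2}\le2\theta^n$, and the lemma holds with $K=2(D+1)$.
\end{proof}

For entries of the logarithm we need to compare trajectories that transport one particle with closed ones.

\begin{lemma}\label{lem:open}
There is $K_1$, depending only on $L$, with the following property. Let $j\in X$, let $i=j$ or $i\notin X$, and put $X'=(X\setminus j)\cup i$. In any $L$-chain on $n$ sites, the trajectories from $X$ to $X'$ that cross every bond have mass at most $K_1^{|i-j|+1}\theta^nZ(X,X)$.
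\end{lemma}

\begin{proof}
Let $d=|i-j|$, and let $J_0$ be the interval with ends $i$ and $j$. For a set $J$ of sites, restrict the chain to $J$ and let $Z_J\ge1$ be the mass of closed trajectories starting at $X\cap J$. For an interval $J\supset J_0$, let $Z_J^\circ$ be the mass of trajectories from $X\cap J$ to $X'\cap J$, and let $W_J$ be the mass of those that cross every bond of $J$. Put $\Gamma=\max(1,\max_JZ_J^\circ/Z_J)$. Lemma~\ref{lem:cut}, with a second chain that is zero and has no particles, gives
\begin{equation}\label{eq:W}
 W_J\le K2^d\,\Gamma\,\theta^{|J|}Z_J .
\end{equation}
It remains to bound $\Gamma$.

A trajectory counted in $Z_J^\circ$ crosses all bonds of $J_0$. Sorting by the largest interval $H\supset J_0$ all of whose bonds are crossed, we get $Z_J^\circ=\sum_HW_HZ_{J\setminus H}$. Also $Z_HZ_{J\setminus H}\le Z_J$, and at most $r$ of the intervals $H$ have $r$ sites. Use $W_H\le\ee^{3L|H|}$ for $|H|\le r_0$, and \eqref{eq:W} for longer intervals:
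\[
 \frac{Z_J^\circ}{Z_J}\le r_0^2\,\ee^{3Lr_0}+\Gamma K2^d\sum_{r>r_0}r\theta^r .
\]
Take $r_0=a(d+1)$. If the integer $a$ is large enough in terms of $K$ and $\theta$, the last term is at most $\Gamma/2$ for every $d$. Hence $\Gamma\le2r_0^2\,\ee^{3Lr_0}$, and \eqref{eq:W} with $J=[1,n]$ proves the lemma.
\end{proof}

\subsection{Eigenvalues avoid the negative axis}

\begin{proposition}\label{prop:zero}
There is $\delta\in(0,1]$, depending only on $L$, such that for every $L$-chain and every $\eps\in\NN_\delta$ the matrix $Y(\eps)$ has no eigenvalue in $(-\infty,0]$.
\end{proposition}

The proof removes one site at a time, as is common in work on zeros of partition functions \cite{DS,HMS}. It compares two independent copies of the system, in the spirit of disagreement percolation \cite{BM}.

\begin{proof}
A propagator is invertible, so we must show that $\det(I+xY(\eps))\ne0$ for $x>0$. Fix $x$. For any set $\Lambda$ of sites, let $Y_\Lambda$ and $Z_\Lambda$ refer to the chain restricted to $\Lambda$, and put
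\[
 F_\Lambda(\eps)=\det\bigl(I+xY_\Lambda(\eps)\bigr)=\sum_{X\subset\Lambda}x^{|X|}Z_\Lambda(X,X;\eps),\qquad F_\emptyset=1 .
\]
By \eqref{eq:km}, $F_\Lambda$ has nonnegative Taylor coefficients. For $\rho\ge0$ and $J\subset\Lambda$,
\begin{equation}\label{eq:super}
 1\le\frac{F_\Lambda(\rho)}{(1+x)^{|\Lambda|}}\le\ee^{3\rho L|\Lambda|},\qquad
 F_J(\rho)F_{\Lambda\setminus J}(\rho)\le F_\Lambda(\rho).
\end{equation}
The function $u\mapsto\log F_\Lambda(\ee^u)$ is convex, so
\[
 \rho F_\Lambda'(\rho)/F_\Lambda(\rho)\le\log\bigl(F_\Lambda(\ee\rho)/F_\Lambda(\rho)\bigr)\le9\rho L|\Lambda|.
\]
Fix $\eps_0\in[0,1]$. Integrating, we obtain
\begin{equation}\label{eq:growth}
 F_\Lambda(\eps_0+r)\le\ee^{9Lr|\Lambda|}F_\Lambda(\eps_0),\qquad r\ge0 .
\end{equation}

From now on $K,\theta,K_1$ denote the constants of Lemmas~\ref{lem:cut} and~\ref{lem:open} for $2L$, so that the lemmas apply to $\rho B$ for $0\le\rho\le2$. Choose $r\in(0,1]$ and $\eta\in(0,1)$ such that $\theta_1:=\theta\ee^{9Lr}<1-\eta$, and set
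\[
 \Sigma=\sum_{m\ge1}m\Bigl(\frac{\theta_1}{1-\eta}\Bigr)^m,\qquad
 \delta=\min\Bigl(r,\frac{\eta r}{2K\Sigma}\Bigr).
\]
These numbers depend only on $L$. Put $g_\Lambda=F_\Lambda(\eps)/F_\Lambda(\eps_0)$. We prove by induction on $|\Lambda|$ that, for $|\eps-\eps_0|\le\delta$,
\begin{equation}\label{eq:ratio}
 |g_\Lambda-g_{\Lambda\setminus k}|\le\eta\,|g_{\Lambda\setminus k}|\qquad\text{for all }k\in\Lambda .
\end{equation}
Since $g_\emptyset=1$, this implies $g_\Lambda\ne0$ and hence the proposition.

The product $F_\Lambda(\eps)F_{\Lambda\setminus k}(\eps')$ is an integral over pairs of closed trajectories, one on $\Lambda$ and one on $\Lambda\setminus k$. Sort the pairs by the largest interval $J$, with $k\in J\subset\Lambda$, each of whose bonds is crossed by at least one trajectory. This gives
\begin{equation}\label{eq:two}
 F_\Lambda(\eps)F_{\Lambda\setminus k}(\eps')=\sum_JF_{\Lambda\setminus J}(\eps)F_{\Lambda\setminus J}(\eps')\,P_J(\eps,\eps'),
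\end{equation}
where $P_J$ is the part of $F_J(\eps)F_{J\setminus k}(\eps')$ coming from pairs that cross every bond of $J$. Regard the second chain as a chain on $J$ whose $k$th row and column are zero and whose site $k$ is vacant. Apply Lemma~\ref{lem:cut} with $d=0$ and sum over the initial sets:
\[
 |P_J(\eps,\eps')|\le P_J(|\eps|,|\eps'|)\le K\theta^{|J|}F_J(|\eps|)F_{J\setminus k}(|\eps'|),\qquad|\eps|,|\eps'|\le2 .
\]
The entire function $\Delta_J(\eps)=P_J(\eps,\eps_0)-P_J(\eps_0,\eps)$ vanishes at $\eps_0$. By \eqref{eq:growth} and the Schwarz lemma on the disc $|\eps-\eps_0|\le r$,
\[
 |\Delta_J(\eps)|\le\frac{2K|\eps-\eps_0|}{r}\,\theta_1^{|J|}F_J(\eps_0)F_{J\setminus k}(\eps_0).
\]
Now subtract \eqref{eq:two} at $(\eps_0,\eps)$ from \eqref{eq:two} at $(\eps,\eps_0)$, and divide by $F_\Lambda(\eps_0)F_{\Lambda\setminus k}(\eps_0)$. The second inequality in \eqref{eq:super}, used for both $\Lambda$ and $\Lambda\setminus k$, yields
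\[
 |g_\Lambda-g_{\Lambda\setminus k}|\le\frac{2K\delta}{r}\sum_J\theta_1^{|J|}\,|g_{\Lambda\setminus J}| .
\]
By the induction hypothesis, $|g_{\Lambda\setminus J}|\le(1-\eta)^{-|J|}|g_{\Lambda\setminus k}|$. At most $m$ intervals with $m$ sites contain $k$. So the right side is at most $(2K\delta\Sigma/r)|g_{\Lambda\setminus k}|$, which proves \eqref{eq:ratio}.
\end{proof}

\subsection{The entries of the logarithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:zero}, the principal logarithm of $Y(\eps)$ is holomorphic near $\NN_\delta$. Thus
\begin{equation}\label{eq:cont}
 \Omega(\eps)=\log Y(\eps)-\eps LI
\end{equation}
is the required continuation. To bound its entries we use the resolvent formula (compare \cite[Lemma 1]{MN})
\begin{equation}\label{eq:log}
 \log Y=\int_0^\infty\Bigl(Q(x)-\frac{x}{1+x}I\Bigr)\frac{\mathrm dx}{x},\qquad Q(x)=xY(I+xY)^{-1}.
\end{equation}

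Keep the notation of the last proof, with $\Lambda=[1,n]$ and $|\eps-\eps_0|\le\delta$. If $E_{ji}$ is a matrix unit, then $F_\Lambda Q_{ij}$ is the derivative at $z=0$ of $\det(I+xY(I+zE_{ji}))$. Expanding in principal minors,
\[
 F_\Lambda(\eps)\,Q_{ij}=\sum_X\pm\,x^{|X|}Z(X',X;\eps),
\]
where $X$ and $X'$ range over the sets in Lemma~\ref{lem:open}. The sign is the parity of the number of elements of $X$ strictly between $i$ and $j$.

Sort the trajectories by the largest interval $J$ that contains $i$ and $j$ and has all its bonds crossed. The sign depends only on $X\cap J$, so the sites outside $J$ contribute exactly the factor $F_{\Lambda\setminus J}(\eps)$. By Lemma~\ref{lem:open} and \eqref{eq:growth}, the contribution of the sites in $J$ has modulus at most
\[
 K_1^{|i-j|+1}\theta^{|J|}F_J(|\eps|)\le K_1^{|i-j|+1}\theta_1^{|J|}F_J(\eps_0).
\]
By \eqref{eq:ratio} and \eqref{eq:super}, $|F_{\Lambda\setminus J}(\eps)/F_\Lambda(\eps)|\le(1-\eta)^{-|J|}/F_J(\eps_0)$. Summing over $J$, we find
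\[
 |Q(x)_{ij}|\le\Sigma\,K_1^{|i-j|+1}\qquad\text{for all }x>0 .
\]

Finally, $\|Y^{\pm1}\|\le\ee^{2L}$ because $|\eps|\le2$. Put $x_0=2\ee^{2L}$. Neumann series give $\|Q(x)\|\le x_0x$ for $x\le1/x_0$, and $\|I-Q(x)\|\le x_0/x$ for $x\ge x_0$. Each of these ranges contributes at most $2$ in norm to \eqref{eq:log}. Therefore
\[
 |\Omega(\eps)_{ij}|\le4+2L+2\bigl(1+\Sigma K_1^{|i-j|+1}\bigr)\log x_0 ,
\]
which implies \eqref{eq:entry}. Lemma~\ref{lem:damp} gives the remaining assertions.
\end{proof}

\subsection{Pseudospectra}\label{sec:pseudo}

The entrywise bound \eqref{eq:entry} cannot be replaced by a bound on the norm. Take a pure birth chain on the states $0,\dots,n-1$, with the last state absorbing. During $[0,\tau]$ every even state jumps to its successor at unit rate, and during $[\tau,2\tau]$ every odd state does so. The activity is at most $2\tau$.

Put $b=\ee^{-\tau}$ and $a=1-b$. Apart from its last row and column, $U(1)$ is a section of the lower triangular block Toeplitz matrix with symbol
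\[
 u(z)=\begin{pmatrix}1&az\\0&b\end{pmatrix}\begin{pmatrix}b&0\\a&1\end{pmatrix}
 =\begin{pmatrix}b+a^2z&az\\ab&b\end{pmatrix}.
\]
Taking sections commutes with functions of triangular matrices, so the entries of $\Omega(1)$ are Taylor coefficients of $\log u(z)$. The matrix $u/b$ has determinant $1$ and trace $2\cosh\vartheta$, where $\sinh(\vartheta/2)=y$ and $y^2=z\sinh^2(\tau/2)$. Hence
\[
 (\log u)_{21}=\frac{a\,\vartheta}{\sinh\vartheta}=\frac{a\operatorname{arsinh}y}{y\sqrt{1+y^2}},
\]
and for $2k+1\le n-2$ we obtain
\[
 \Omega(1)_{2k+1,0}=(-1)^k\,a\,\frac{4^k(k!)^2}{(2k+1)!}\,\sinh^{2k}(\tau/2).
\]
The fraction is at least $1/(2k+1)$. So when $\sinh(\tau/2)>1$, the entries grow exponentially with the distance from the diagonal, and $\|\Omega(1)\|$ grows exponentially with $n$.

By \eqref{eq:log}, the resolvent of $U(1)$ is then exponentially large somewhere on a fixed compact part of the negative axis. In the language of \cite{TE}, the pseudospectra reach the negative axis although all eigenvalues are positive. This is why Proposition~\ref{prop:zero} does not follow from a perturbation argument in the norm.

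\section{Magnus expansions on graphs and reaction networks}

We say that a strongly connected component of a directed graph is a \emph{path} if its vertices can be numbered so that edges within it join only consecutive vertices. A single vertex is a path. Edges between different components are unrestricted.

\begin{theorem}\label{thm:graph}
Let $G$ be a finite directed graph without loops, and let $N\ge1$. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] Every strongly connected component of $G$ is a path.
\item[\rm(b)] For all $t$ and all master equations carried by $G$, the propagator has a real logarithm.
\item[\rm(c)] For all $t$ and all master equations carried by $G$, the Magnus series is summable.
\item[\rm(d)] For all $t$ and all integrable nonnegative rates, the Magnus series of the chemical master equation for $N$ molecules with first-order reaction graph $G$ is summable.
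\end{enumerate}
Suppose that these hold, that $A$ is carried by $G$ and has activity at most $L$, and that $\kappa\ge2/\delta$ with $\delta$ as in Proposition~\ref{prop:zero}. Then $\|\Omega^{(M)}-\Omega(1)\|=O(R^{-M})$, where the implied constant may depend on $A$. The Magnus exponent of the chemical master equation is
\begin{equation}\label{eq:sigma}
 \sum_{i\ne j}\sigma_{ij}\,(z_i-z_j)\frac{\partial}{\partial z_j},\qquad\sigma=\Omega(1),
\end{equation}
and its damped sums have error exactly $N\|\Omega^{(M)}-\Omega(1)\|$. In particular, $\kappa$ and $R$ can be chosen independently of $G$ and $N$.
\end{theorem}

For two species, \eqref{eq:sigma} is the exponent $tA^{[0]}+\sigma(t)A^{[1]}$ of \cite{IM}.

\begin{proof}
Assume (a). Order the components so that all edges between them point forwards, and number each component along its path. Then $B=A+\lambda I$ is block triangular, and its diagonal blocks are $L$-chains. The spectrum of $Y(\eps)$ is the union of the spectra of their propagators. By Proposition~\ref{prop:zero}, formula \eqref{eq:cont} again continues \eqref{eq:magnus} to a neighbourhood of $\NN_\delta$. Lemma~\ref{lem:damp}(ii) gives (c) and the rate.

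Section~\ref{sec:first}, and \eqref{eq:norm} in particular, shows that (c) and (d) are equivalent and gives the error for $N$ molecules. Each $\Omega_m$ has zero column sums, so $\sigma$ does too, and $\Pi_N(\sigma)$ equals \eqref{eq:sigma}. Lemma~\ref{lem:damp}(i) shows that (c) implies (b).

It remains to show that (b) fails if some component is not a path. If that component has no directed cycle of length at least $3$, then each of its edges is two-way and its underlying graph is a tree. This tree has a vertex of degree at least $3$. So $G$ contains either a cycle $1\to2\to\dots\to k\to1$ with $k\ge3$, or a two-way star with centre $0$ and leaves $1,2,3$.

Switch on a single edge $u\to v$ at unit rate for time $\tau$. As $\tau\to\infty$, the propagator tends to the matrix of the map that sends $u$ to $v$ and fixes the other vertices. Do this successively for the edges
\begin{align*}
 \text{cycle:}&\quad 2\to3,\quad1\to2,\quad3\to4,\quad\dots,\quad k\to1\\
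 &\quad(\text{for }k=3\text{ the third and last edge is }3\to1),\\
 \text{star:}&\quad 1\to0,\quad0\to3,\quad2\to0,\quad0\to1,\quad3\to0,\quad0\to2 .
\end{align*}
Similar protocols on a cycle are used in \cite{OSB} to produce subharmonic oscillations. In both cases the limiting map exchanges $1$ and $2$, sends the rest of the cycle or star into $\{1,2\}$, and fixes all other vertices. Its matrix has $-1$ as a simple eigenvalue. For large finite $\tau$ the propagator, being real, therefore has a simple negative eigenvalue. A real logarithm would commute with the propagator and so act on the eigenline as a real number with negative exponential. This is impossible.
\end{proof}

\section{Discussion}

\subsection{Enzyme kinetics and exclusion processes}

Michaelis--Menten kinetics, $S+E\leftrightarrow C\to P+E$, is among the models proposed for further study in \cite{IM}. The number of product molecules never falls, and the other two reactions change the number of complexes by one. So its state graph satisfies condition (a). Finite sections of the totally asymmetric exclusion process satisfy it too, since their graphs have no cycles. Both Magnus series are summable for all integrable rates and all times.

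Among first-order networks, the series for $S_1\leftrightarrow S_2\leftrightarrow\dots\leftrightarrow S_n$ is always summable, although the state graph has cycles once $n\ge3$ and $N\ge2$. For the network $S_1\to S_2\to S_3\to S_1$ there are rates for which it is not.

The necessity of (a) uses the freedom to vary the rates on the edges separately. Constraints between rates can restore a real logarithm, as they do for equal-input generators \cite{BS}. We have not classified general mass-action networks, where such constraints arise.

\subsection{Truncating the state space}

For a birth--death chain, column $j$ of $\Omega^{(M)}$ depends only on the columns of $A$ within distance $M$ of $j$. Suppose that two chains of activity at most $L$, possibly of different sizes, agree in those columns. By Theorem~\ref{thm:main}, the $(i,j)$ entries of their exponents differ by at most $2C^{|i-j|+1}R^{-M}/(R-1)$. Thus each fixed entry is exponentially insensitive to a distant truncation, even when the norm of the exponent is very large.

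\subsection{The size of the constants}

The uniform value of $\delta$ produced by our proof is doubly exponentially small in $L$, so we do not offer the damped sums as a practical integrator for long steps. For a chain with $n$ sites there is a simpler bound. Nonnegativity of the Taylor coefficients and \eqref{eq:growth} give
\[
 |F_\Lambda(\eps)-F_\Lambda(\eps_0)|\le\bigl(\ee^{9Ln|\eps-\eps_0|}-1\bigr)F_\Lambda(\eps_0),
\]
so $\Omega$ is holomorphic near $\NN_{1/(13Ln)}$. In the other direction, Proposition~\ref{prop:iso} with one molecule shows that a uniform $\delta$ must be less than $2\pi/L$. The best dependence on $L$ remains open.

\subsection{Positivity}

For isomerisation with $|f|\le1$, the number $\bar f(1)$ is an average of $f$, so the exponent is itself a graph Laplacian. The alternating signs in Section~\ref{sec:pseudo} show that this does not extend to general birth--death chains. There the exponent is real and has zero column sums, but it need not generate a Markov process.

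\section{Conclusions}

The Magnus exponent of isomerisation exists for all times, and this does not depend on its two-dimensional Lie algebra. The property is shared by every finite master equation whose communicating classes are paths, and on any other graph it fails for suitable rates. When it holds, damped sums of the Magnus terms recover the exponent at a geometric rate governed by the activity alone. For birth--death chains the error in each entry is also bounded independently of the number of states.

\end{document}
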